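# Selecting Chromosomes from Many Donors: Stable Algorithms Cannot Beat a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

In genomic block selection, one of $C$ copies is chosen for each of $M$ blocks (e.g. chromosomes) so as to minimize a loss of the assembled genome. We study independent random copies as both $M$ and $C$ tend to infinity. Call an algorithm *stable* if redrawing one random block changes $o(M)$ of its choices on average; its running time is unrestricted. Our first result holds for any distribution of the copies and any loss on which one block has influence at most $1/M$, with arbitrary epistasis. No stable algorithm is asymptotically better than an online algorithm that commits to the blocks in small batches and has $C^{1+\varepsilon}$ copies. Next, under the Gaussian infinitesimal model with comparable block lengths, we identify a threshold for every Lipschitz loss and every number $T$ of traits. Stable algorithms cannot pass it, and one pass over the same $C$ copies, longest block first, attains it. Block-Coordinate-Descent with a bounded number of sweeps obeys the same bounds, even with $C^{o(M)}$ restarts. The threshold agrees with the true optimum to first order when $T=o(M\log C)$. When $T$ is proportional to $M\log C$ and the blocks have equal lengths, we give formulas for both. They differ for every non-affine separable Lipschitz loss without a flat minimum, including the threshold-linear loss for independent, identically distributed traits.

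**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Applied computing → Computational genomics

**Keywords and phrases** polygenic scores, genomic block selection, stable algorithms, online algorithms, low-degree polynomials, stochastic control

## 1 Introduction

Chromosome substitution in crops and chromosome transfer in yeast and mammalian cells allow a genome to be assembled from parts of different donors. Zuk [19] formulated the resulting optimization problem and proved it NP-hard. In his simulations with five threshold traits, Block-Coordinate-Descent (BCD) always found the optimum. That work approximates the expected gain for linear losses only, and it leaves open both guarantees for BCD and the treatment of interactions between chromosomes. We address two questions:

1. Does it pay to consider all chromosomes jointly, rather than committing to them one after another?
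2. What is the gain for a nonlinear loss, and how much of it can an algorithm realize?

Worst-case hardness says little about random instances. We therefore follow the practice in random optimization and bound what *stable* algorithms can do [5, 7]. This class includes suitably rounded low-degree polynomials.

Our contributions all concern the limit $M,C\to\infty$. First, for every loss with bounded influences, stable algorithms are no better than batched online algorithms with slightly more donors (Theorem 6). Second, in the infinitesimal model with comparable block lengths, neither batches nor extra donors are needed: for every Lipschitz loss, the bound for stable algorithms is met by a block-by-block pass (Theorems 8 and 11). Both bounds also apply to BCD with a bounded number of sweeps (Theorem 12). Third, we estimate the true optimum, show that it is attainable with few traits, and exhibit a gap at $T\asymp M\log C$ (Section 4).

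Earlier sharp thresholds concern particular objectives. For Lipschitz algorithms they were obtained for spin glasses by Huang and Sellke [8], and for projection pursuit and perceptrons by Huang, Sellke and Sun [10]. These works use the branching overlap gap property, which requires overlaps of outputs to concentrate. Sharp low-degree thresholds are known for independent sets [18] and, at constant degree, for pure spherical spin glasses [14]. Online algorithms have been treated as a separate class [2, 4, 6, 11]. In particular, [4, 11] describe online thresholds for binary variables by control problems, and the scalar problem in our Theorem 15 has the same constraint as that of Jo and Lee [11]. To our knowledge, no comparison of stable and online algorithms was known for a general objective.

The infinitesimal model is also the codebook of a sparse regression code. For squared error, optimal encoding and a successive encoder resembling Algorithm 1 were analyzed in [16, 17].

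Our proof needs no concentration of overlaps. It borrows a chain of slowly changing instances from [5, 18], a positive-correlation estimate along the chain from [9], and from [14] the idea of extracting a more rigid object from the output. The rigid objects used here, called cores, and the argument that tracks them are the new ingredients.

## 2 The Chromosomal Selection Problem

### 2.1 Two Models

Each block $i\in[M]$ has $C$ *copies*. Copy $(i,j)$ carries a *label* $\omega_{ij}$ drawn from a distribution $\mu_i$ on a standard Borel space, and all labels are independent. The array $\omega$ is an *instance*. A *partial selection* $U$ is a set of copies from distinct blocks. We write $S(U)$ for its set of blocks and call $U$ a selection *on* $S(U)$. A vector $\mathbf c\in[C]^M$ is identified with a selection on $[M]$.

**The general model.** The loss $F(\mathbf c)$ is a measurable function of the $M$ selected labels, and changing one label changes it by at most $1/M$. Labels may be entire haplotypes, and $F$ may involve nonlinear scores and interactions of any order.

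**The infinitesimal model** ([19], with unrelated donors). The label is $g_{ij}\sim N(0,\mathbf I_T)$, and the score of $U$ is $\boldsymbol X_U=\sum_{(i,j)\in U}\alpha_i g_{ij}$, where

$$\alpha_1\ge\dots\ge\alpha_M,\qquad \sum_i\alpha_i^2=1,\qquad \kappa^{-1}\le\alpha_i\sqrt M\le\kappa .$$

The loss is $\mathcal L(\boldsymbol X_{\mathbf c})$, where $\mathcal L:\mathbb R^T\to\mathbb R$ is 1-Lipschitz for the Euclidean norm. A trait covariance matrix is absorbed into $\mathcal L$ by a linear change of variables and rescaling. The yeast and human chromosome lengths in [19] satisfy the condition with $\kappa=2$.

### 2.2 Preliminaries

All limits refer to a sequence of problems with $M\to\infty$ and $C\to\infty$, at arbitrary relative rates unless stated otherwise. The constant $\kappa$ is fixed. The label distributions, the loss and $T$ may vary along the sequence. Logarithms are natural.

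In the infinitesimal model put

$$\ell=\sqrt{2\log C},\qquad a(I)=\ell\sum_{i\in I}\alpha_i,\qquad v(I)=\sum_{i\in I}\alpha_i^2,\qquad \Gamma=a([M]).$$

The expected maximum $e_C$ of $C$ independent standard Gaussians satisfies $e_C\le\ell$ and $e_C/\ell\to1$. Thus $\Gamma$ is asymptotically the gain for a linear loss of unit slope, and we measure errors against it. We have

$$\Gamma^2\ge 2\kappa^{-2}M\log C,\qquad a(I)\le\kappa^2\Gamma|I|/M,\qquad v(I)\le\kappa^2|I|/M. \tag{1}$$

**Gaussian concentration** [3]. A $\Lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2\Lambda^2/2}$. Each of its tails at distance $t$ from the mean is at most $e^{-t^2/2\Lambda^2}$. Its variance is at most $\Lambda^2$, and every median is within $\Lambda$ of its mean.

**Two operators.** For $Z\sim N(0,\mathbf I_T)$ let

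$$\mathsf P_vf(x)=\mathbb Ef(x+\sqrt v\,Z),\qquad \mathsf Q_rf(x)=\min_{\|u\|\le r}f(x+u).$$

Both are monotone semigroups, commute with adding constants, and preserve 1-Lipschitz functions. For such functions,

$$f-r\le\mathsf Q_rf\le f,\qquad \mathsf P_v\mathsf Q_rf\le\mathsf Q_r\mathsf P_vf. \tag{2}$$

### 2.3 Stable and Online Algorithms

An algorithm $\mathcal A$ is a measurable map from an instance and an independent random seed to $[C]^M$.

▶ **Definition 1.** *Obtain $\omega'$ from $\omega$ by redrawing all labels of one uniformly random block. The algorithm $\mathcal A$ is* stable *if, for a common seed, $\mathcal A(\omega)$ and $\mathcal A(\omega')$ differ in $o(M)$ blocks in expectation.*

This is a form of average sensitivity [15]. To see that it covers polynomials, let $p(\omega)\in\mathbb R^{M\times C}$ have entries that are sums of terms depending on at most $d$ blocks each, with $\mathbb E\|p\|^2\le BM$. In each block draw a threshold uniformly from $[1/3,2/3]$, and select the first copy whose entry exceeds it, or copy 1 if there is none.

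The Efron–Stein decomposition gives $\mathbb E\|p(\omega)-p(\omega')\|^2\le2Bd$. In expectation at most $18BM$ entries reach $1/3$ in one of the two instances. By Cauchy–Schwarz, at most $18B\sqrt{dM}$ choices change in expectation. So the algorithm is stable when $B$ is fixed and $d=o(M)$.

▶ **Definition 2.** *An* $\eta$-online *algorithm repeatedly names a batch of at most $\eta M$ unseen blocks, sees their labels, and irrevocably selects a copy in each. In the general model, $\mathrm{ON}(\eta,C')$ denotes the least expected loss of such an algorithm with $C'$ copies per block.*

## 3 Algorithms and Complexity

We prove an abstract barrier in Section 3.1 and apply it to the two models in Sections 3.2 and 3.3. Section 3.4 gives the matching algorithm, and Section 3.5 treats BCD.

### 3.1 A Barrier for Stable Algorithms

The barrier concerns a function $\psi$ that measures how far ahead of schedule a partial selection is.

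▶ **Definition 3.** *Fix $\eta\in(0,1)$. A* potential *is a measurable real function $\psi(U)$ of the blocks and labels of a partial selection, with $\psi(\emptyset)=0$ and the following properties.*

**(P1)** *For every $s>0$ there is $\gamma(s)>0$ such that the following holds eventually, uniformly in $U$ and $I$. Let $U$ have arbitrary fixed labels, and let $I$ be a set of at most $\eta M$ other blocks, with $C$ fresh copies each. Then*
$$\mathbb P\big(\psi(U\cup D)\ge\psi(U)+s\text{ for some selection }D\text{ on }I\big)\le C^{-\gamma(s)M}.$$

**(P2)** *For every $s>0$ there is $\rho(s)>0$ such that, with probability $1-o(1)$, all partial selections $U\subseteq U'$ of the instance with $|U'\setminus U|\le\rho(s)M$ satisfy $|\psi(U')-\psi(U)|\le s$.*

▶ **Theorem 4.** *If $\psi$ is a potential and $\mathcal A$ is stable, then $\mathbb P(\psi(\mathcal A(\omega))\ge\varepsilon)\to0$ for every $\varepsilon>0$.*

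A selection with large potential contains a *core*, every sizeable part of which is an unlikely addition to the rest. As blocks are redrawn, cores can acquire sizeable sets of new copies only a bounded number of times. A stable algorithm would keep a core alive after its copies have disappeared.

We first bound the number of acquisitions. In a *pool*, block $i$ has $N_i\ge1$ *generations*, each of $C$ copies with independent labels. Partial selections may mix generations. Fix $\theta>0$. A set $D$ of at most $\eta M$ copies outside a set $H$ *extends* $H$ if, for some $U\subseteq H$, the set $U\cup D$ is a partial selection and $\psi(U\cup D)\ge\psi(U)+\theta$. Call $H$ *closed* if nothing extends it.

▶ **Lemma 5.** *Let $K=\lceil3/\gamma(\theta)\rceil$, fix $L$, and consider any pool with $\sum_iN_i\le(L+1)M$. Eventually, with probability at least $1-C^{-M}$, every selection from the first generations lies in a closed set with at most $K$ copies per block.*

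**Proof.** Fix such a selection $H_0$, and an order on sets of copies that does not depend on labels. At step $k$, let $D_k$ be the first set extending $H_{k-1}$ and put $H_k=H_{k-1}\cup D_k$. Stop if there is no such set. It suffices to show that the process makes $K$ steps with probability at most $C^{-2M}$.

Color the copies outside $H_0$ independently and uniformly from $[K]$. The *colored process* is the same, except that at step $k$ it considers only sets of color $k$. Suppose the original process makes $K$ steps. The sets $D_k$ are disjoint, so with conditional probability at least $K^{-KM}$ each $D_k$ has color $k$. The two processes then coincide.

Now condition on the coloring. In the colored process, $H_{k-1}$ is determined by the labels in $H_0$ and those of colors below $k$, so the labels of color $k$ are fresh. There are at most $(K+1)^M$ partial selections $U\subseteq H_{k-1}$. There are at most $\prod_i(N_i+1)\le(L+2)^M$ ways to choose the blocks of $D_k$ and a generation in each. By (P1), step $k$ succeeds with conditional probability at most $((K+1)(L+2))^MC^{-\gamma(\theta)M}$.

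Hence the original process makes $K$ steps with probability at most $(K(K+1)(L+2))^{KM}C^{-3M}$, which is eventually below $C^{-2M}$. ◀

**Proof of Theorem 4.** Suppose that $\mathbb P(\psi(\mathcal A(\omega))\ge\varepsilon)\ge2p$ along a subsequence, for constants $\varepsilon,p\in(0,1)$. Fix the constants

$$m=\lceil3/\eta\rceil,\qquad \zeta=\min\{\rho(\varepsilon/4)/3,\ \eta/(3m)\},\qquad \theta=\varepsilon\zeta/4,$$
$$J=\lceil48m/(p\zeta)\rceil,\qquad \Delta=\theta/J,\qquad \rho_1=\min\{\rho(\Delta/2),\ \Delta,\ \eta/3\}.$$

Put $\theta_j=2\theta-j\Delta$ for $0\le j\le J$. An instance is *regular* if the conclusion of (P2) holds for both $s=\varepsilon/4$ and $s=\Delta/2$. We treat the seed as a part of the instance that is never redrawn.

*Step 1: cores exist.* Call $U$ a *$t$-core* if $|U|\ge(2\zeta+t)M$ and

$$\psi(U)-\psi(U\setminus D)\ge t\quad\text{for all }D\subseteq U\text{ with }|D|\ge\zeta M.$$

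Let $\mathcal K_j(\omega)$ be the family of $\theta_j$-cores contained in $\mathcal A(\omega)$. These families increase with $j$.

Suppose $\omega$ is regular and $\psi(\mathcal A(\omega))\ge\varepsilon$. Let $U\subseteq\mathcal A(\omega)$ maximize $\psi(U)-\varepsilon|U|/(2M)$. Then $\psi(U)\ge\varepsilon/2$, so regularity gives $|U|>\rho(\varepsilon/4)M\ge3\zeta M$. Maximality gives $\psi(U)-\psi(U\setminus D)\ge\varepsilon|D|/(2M)$ for every $D\subseteq U$. Hence $U\in\mathcal K_0(\omega)$.

*Step 2: at most levels, no new cores appear.* Call $j\in\{0,\dots,J-1\}$ *calm* for $\omega$ if both of the following hold:

- Each member of $\mathcal K_{j+1}(\omega)$ has at most $\eta M/3$ elements outside some union of at most $m$ members of $\mathcal K_j(\omega)$.
- If $\mathcal K_{j+1}(\omega)$ is nonempty, so is $\mathcal K_j(\omega)$.

The second condition fails at most once. Suppose the first fails at $m$ levels, with witnesses $U_1,\dots,U_m$ in increasing order of level. Each witness belongs to $\mathcal K_j$ at all later failing levels $j$. So each has more than $\eta M/3$ elements outside the preceding ones, and their union has more than $M$ elements. This is impossible inside $\mathcal A(\omega)$.

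Thus at most $m$ levels are not calm. Fix a level $j$ that is calm with probability at least $1-m/J$.

*Step 3: safe transitions.* Call a transition $\omega\to\omega'$ as in Definition 1 *safe* if both instances are regular, $j$ is calm for both, and the outputs differ in at most $\rho_1M$ blocks. The redrawn block counts as differing. By stability and Markov's inequality, a transition is unsafe with probability at most $2m/J+o(1)\le p\zeta/16$.

Consider a safe transition and $U\in\mathcal K_j(\omega')$. Delete from $U$ its copies in the differing blocks. This removes at most $\Delta M$ elements and changes each of $\psi(U)$ and $\psi(U\setminus D)$ by at most $\Delta/2$. The result therefore belongs to $\mathcal K_{j+1}(\omega)$. Calmness and symmetry now give:

**(a)** $\mathcal K_j(\omega)$ is nonempty if and only if $\mathcal K_j(\omega')$ is.

**(b)** Each member of $\mathcal K_j(\omega')$ has at most $2\eta M/3$ elements outside some union of at most $m$ members of $\mathcal K_j(\omega)$.

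*Step 4: long safe paths are not too rare.* Let $\mathcal S=\{\omega:\mathcal K_j(\omega)\neq\emptyset\}$. By Step 1, eventually $\mathbb P(\mathcal S)\ge p$. The operator $\mathsf Rf(\omega)=\mathbb E[f(\omega')\mathbf 1_{\rm safe}\mid\omega]$ is self-adjoint. By (a),

$$\langle\mathbf 1_{\mathcal S},\mathsf R\mathbf 1_{\mathcal S}\rangle\ge(1-\zeta/16)\,\mathbb P(\mathcal S).$$

For even $\tau$, apply Jensen's inequality to the spectral measure of $\mathbf 1_{\mathcal S}$. A path $\omega_0,\dots,\omega_\tau$ of successive redraws starts in $\mathcal S$ and has only safe transitions with probability at least

$$\langle\mathbf 1_{\mathcal S},\mathsf R^\tau\mathbf 1_{\mathcal S}\rangle\ge p(1-\zeta/16)^\tau\ge pe^{-\zeta\tau/8}. \tag{3}$$

*Step 5: long safe paths are too rare.* Take $K$ from Lemma 5, and put $\lambda=\lceil4/\zeta\rceil$, $b=2\lceil K/\zeta\rceil$ and $\tau=b\lambda M$. Given the sequence of redrawn blocks, the copies appearing along the path form a pool with $L=b\lambda$. Except with probability $C^{-M}$, there is a closed set $H\supseteq\mathcal A(\omega_0)$ with at most $K$ copies per block.

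On a safe path starting in $\mathcal S$, we claim that $|U\setminus H|<\zeta M$ for all $t$ and all $U\in\mathcal K_j(\omega_t)$. This is clear at $t=0$. If it holds at time $t-1$, then (b) gives

$$|U\setminus H|\le2\eta M/3+m\zeta M\le\eta M.$$

If $|U\setminus H|\ge\zeta M$, the core property shows that $U\setminus H$ extends $H$. This proves the claim. By (a), a core exists at every time, so at every time at least $\zeta M$ blocks have a copy of $H$ in their current generation.

Split the path into $b$ epochs of $\lambda M$ steps. For a given block, at most $K$ epochs both redraw it and end with a generation that meets $H$. Hence there are at least $b\zeta M-KM\ge b\zeta M/2$ pairs (epoch, block) with no redraw. A prescribed set of $y$ pairs has no redraw with probability at most $e^{-\lambda y}$. So this event has probability at most $2^{bM}e^{-\lambda b\zeta M/2}\le e^{-\zeta\tau/4}$.

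Comparing with (3) gives $pe^{-\zeta\tau/8}\le e^{-\zeta\tau/4}+C^{-M}$. Since $\tau/M$ is constant and $M,C\to\infty$, this is a contradiction. ◀

### 3.2 Arbitrary Losses and Epistasis

▶ **Theorem 6.** *In the general model, fix $\eta,\varepsilon\in(0,1)$ and let $C'=\lceil C^\varepsilon\rceil C$. Every stable algorithm with $C$ copies per block satisfies*
$$\mathbb P\big(F(\mathcal A(\omega))\le\mathrm{ON}(\eta,C')-\varepsilon\big)\to0 .$$

The extra copies turn a rare event into a typical one, up to a few blocks. We use the following relative of the spread lemma [1], proved in Appendix A.1.

▶ **Lemma 7.** *Let $\mathcal B$ be an event of probability $q>0$ in a product of $k$ standard Borel probability spaces. Draw $N\ge2$ independent samples of every coordinate. These can be coupled with a point $y\in\mathcal B$ so that the expected number of $i$ for which $y_i$ is not among the samples of coordinate $i$ is at most*
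$$\frac{2(\log(1/q)+k)}{\log N}+ke^{-\sqrt N}.$$

**Proof of Theorem 6.** Let $\Psi(U)$ be the least expected final loss of an $\eta$-online algorithm with $C'$ copies that has already committed to $U$. Then $\Psi=F$ on complete selections, $\Psi(\emptyset)=\mathrm{ON}(\eta,C')$, and

$$\Psi(U)=\min_I\ \mathbb E\min_{D\text{ on }I}\Psi(U\cup D), \tag{4}$$

where $I$ ranges over nonempty sets of at most $\eta M$ blocks outside $S(U)$. We show that $\psi=\Psi(\emptyset)-\Psi$ is a potential. Theorem 4 then applies.

*Property (P2).* By backward induction, changing one label of $U$ changes $\Psi(U)$ by at most $1/M$. Let $e$ be a copy in a block $i\notin S(U)$. Taking $I=\{i\}$ in (4) gives $\Psi(U)\le\Psi(U\cup e)+1/M$.

The reverse inequality $\Psi(U\cup e)\le\Psi(U)+1/M$ also follows by backward induction. Let $I$ be optimal for $U$, and use the batch $I\setminus\{i\}$ for $U\cup e$, skipping it if it is empty. If $i\notin I$, apply the induction hypothesis to $U\cup D$. If $i\in I$, apply the bound for changing one label. Thus (P2) holds with $\rho(s)=s$.

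*Property (P1).* Let $\mathcal B$ be the event in (P1), and let $q>0$ be its probability. Regard the $C$ labels of each block of $I$ as one coordinate. The $C'$ copies of a block consist of $N=\lceil C^\varepsilon\rceil$ samples of that coordinate.

The point $y$ from Lemma 7 contains a selection $D$ with $\Psi(U\cup D)\le\Psi(U)-s$. Replace each of its copies that is not among the samples by any available copy, at a cost of $1/M$ each. By (4),

$$\Psi(U)\le\Psi(U)-s+\frac{2(\log(1/q)+M)}{M\log N}+e^{-\sqrt N}.$$

Eventually this forces $\log(1/q)\ge(s\varepsilon/4)M\log C$. ◀

### 3.3 The Threshold in the Infinitesimal Model

Define

$$\mathrm{ALG}=\big(\mathsf P_{\alpha_1^2}\mathsf Q_{\ell\alpha_1}\,\mathsf P_{\alpha_2^2}\mathsf Q_{\ell\alpha_2}\cdots\mathsf P_{\alpha_M^2}\mathsf Q_{\ell\alpha_M}\,\mathcal L\big)(0). \tag{5}$$

This is the least expected loss of a steered Gaussian walk. Step $i$ adds noise of variance $\alpha_i^2$ to every trait, after which the controller may move the walk a distance $\ell\alpha_i$.

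▶ **Theorem 8.** *In the infinitesimal model, every stable algorithm satisfies, for every $\varepsilon>0$,*
$$\mathbb P\big(\mathcal L(\boldsymbol X_{\mathcal A(\omega)})\le\mathrm{ALG}-\varepsilon\Gamma\big)\to0 .$$

We need to compare different timings of the controller's moves. A *schedule* is a measure $\sigma=\sum_{j=1}^kr_j\delta_{s_j}$ with $r_j\ge0$ and $t\le s_1\le\dots\le s_k\le1$. Its value from time $t$ is

$$V[t,\sigma]=\mathsf P_{s_1-t}\mathsf Q_{r_1}\mathsf P_{s_2-s_1}\cdots\mathsf Q_{r_k}\mathsf P_{1-s_k}\mathcal L .$$

Thus $\mathrm{ALG}=V[0,\sigma^*](0)$ for $\sigma^*=\sum_i\ell\alpha_i\delta_{v([i])}$.

▶ **Lemma 9.** *(i) Let $\sigma,\sigma'$ be schedules on $[t,1]$ and $r\ge0$. If $\sigma[s,1]\le\sigma'[s,1]+r$ for all $s$, then $V[t,\sigma']\le V[t,\sigma]+r$.*

*(ii) For every $S\subseteq[M]$, we have $\sigma^*[v(S),1]\ge a(S^c)$.*

**Proof.** (i) Remove the latest $r$ units of mass from $\sigma$, or all of it if there is less. By (2), this raises the value by at most $r$. The remaining tails are at most those of $\sigma'$. So $\sigma'$ is reached by moving mass later and adding mass, and by (2) neither operation raises the value.

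(ii) Let $k$ be the number of indices $i$ with $v([i])<v(S)$. We must show $a([k])\le a(S)$, which is trivial for $k=0$. Otherwise the ordering of the lengths gives

$$a([k]\setminus S)\le\ell\,v([k]\setminus S)/\alpha_k\le\ell\,v(S\setminus[k])/\alpha_k\le a(S\setminus[k]).\qquad ◀$$

The next lemma says that optimizing over a batch is worth no more than the corresponding move of the controller.

▶ **Lemma 10.** *Let $D$ range over the selections on a set $I$ of blocks. For 1-Lipschitz $f$ and $t>0$,*
$$\mathbb E\max_Df(\boldsymbol X_D)\le\mathsf P_{v(I)}f(0)+a(I), \tag{6}$$
$$\mathbb P\Big(\min_Df(\boldsymbol X_D)<\mathsf P_{v(I)}\mathsf Q_{a(I)}f(0)-2-t\Big)\le e^{-t^2/2}. \tag{7}$$

**Proof.** Renumber the blocks of $I$ as $1,\dots,k$, by decreasing length. For fixed $D$, reveal its copies in this order, and let $d_1,\dots,d_k$ be the increments of the Doob martingale of $f(\boldsymbol X_D)$.

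Given the past, $d_i/\alpha_i$ is a centered 1-Lipschitz function of a standard Gaussian vector. Hence $\Sigma_j=\sum_{i\le j}d_i/\alpha_i$ satisfies $\mathbb Ee^{\lambda\Sigma_j}\le e^{j\lambda^2/2}$. It depends only on the first $j$ choices, which have $C^j$ possibilities, so $\mathbb E\max_D\Sigma_j\le j\ell$. With $\alpha_{k+1}=0$, summation by parts gives

$$\sum_id_i=\sum_j(\alpha_j-\alpha_{j+1})\Sigma_j.$$

The coefficients are nonnegative, and (6) follows.

For (7), let $Y\sim N(0,v(I)\mathbf I_T)$, let $\nu$ be a median of $\mathsf Q_{a(I)}f(Y)$, and let $B=\{\mathsf Q_{a(I)}f\ge\nu\}$. Then $\nu\ge\mathsf P_{v(I)}\mathsf Q_{a(I)}f(0)-1$. Also $\mathbb E\operatorname{dist}(Y,B)\le1$, since zero is a median of this distance.

Apply (6) and Gaussian concentration to $\max_D\operatorname{dist}(\boldsymbol X_D,B)$. With probability at least $1-e^{-t^2/2}$, every $\boldsymbol X_D$ is within $a(I)+1+t$ of $B$. Since $f\ge\nu$ within distance $a(I)$ of $B$, every $D$ then has $f(\boldsymbol X_D)\ge\nu-1-t$. ◀

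**Proof of Theorem 8.** Assume $\varepsilon<1$, and put $\eta=\varepsilon/(2\kappa^2)$ and $h=\varepsilon\Gamma/2$. By (1), every batch $I$ with $|I|\le\eta M$ has $a(I)\le h$.

For $S\subseteq[M]$, let $\sigma_S$ consist of the latest $a(S^c)$ units of mass of $\sigma^*+h\delta_1$. Let $I$ be a batch disjoint from $S$, and let $S'=S\cup I$. By Lemma 9(ii),

$$\sigma^*[v(S'),1]+h\ge a(S'^c)+a(I)=a(S^c).$$

So $\sigma_S$ is supported in $[v(S'),1]$, and in particular $V_S=V[v(S),\sigma_S]$ is defined. Moreover, $\sigma_S$ equals $\sigma_{S'}$ plus $a(I)$ units of mass in $[v(S'),1]$. Deleting these units, or moving them to time $v(S')$, gives by Lemma 9(i)

$$\mathsf P_{v(I)}V_{S'}-a(I)\ \le\ V_S\ \le\ \mathsf P_{v(I)}\mathsf Q_{a(I)}V_{S'}. \tag{8}$$

Also $V_{[M]}=\mathcal L$ and $V_\emptyset(0)\ge\mathrm{ALG}-h$. Define

$$\psi(U)=\big(V_\emptyset(0)-V_{S(U)}(\boldsymbol X_U)\big)/\Gamma .$$

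A selection with loss at most $\mathrm{ALG}-\varepsilon\Gamma$ has $\psi\ge\varepsilon/2$. By Theorem 4, it remains to verify (P1) and (P2).

For (P1), combine the upper bound in (8) with (7) for $f=V_{S'}(\boldsymbol X_U+\cdot)$. The probability in question is at most $e^{-(s\Gamma-3)^2/2}$. By (1), this is eventually at most $C^{-s^2M/(2\kappa^2)}$.

For (P2), take $\rho=\min\{\eta,\ s/(2\kappa^2),\ s^2/(12\kappa^4)\}$. Fix $U\subseteq U'$ with block sets $S$ and $S'=S\cup I$, where $|I|\le\rho M$. By (1) and (8), $|V_S-\mathsf P_{v(I)}V_{S'}|\le s\Gamma/2$. Gaussian concentration gives

$$\mathbb P\big(|V_{S'}(\boldsymbol X_{U'})-\mathsf P_{v(I)}V_{S'}(\boldsymbol X_U)|>s\Gamma/2\big)\le2e^{-s^2\Gamma^2/(8\kappa^2\rho)}\le2C^{-3M}.$$

A union bound over at most $(2C+1)^M$ pairs completes the proof. ◀

The bound also holds in expectation, up to $o(\Gamma)$. Indeed, by (6) the minimum loss has mean at least $\mathbb E\mathcal L(Z)-\Gamma\ge\mathrm{ALG}-\Gamma$, and its variance is at most 1.

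### 3.4 A One-Pass Algorithm

Fix $n$. Split the blocks, longest first, into consecutive groups $I_1,\dots,I_n$ of sizes differing by at most one. Write $a_k=a(I_k)$ and $v_k=v(I_k)$.

A *policy* is a list of rules $u_k=\pi_k(Z_1,\dots,Z_{k-1})$ with $\|u_k\|\le a_k$, possibly using a seed. Its *cost* is $\mathbb E\mathcal L\big(\sum_k(u_k+Z_k)\big)$ for independent $Z_k\sim N(0,v_k\mathbf I_T)$. A policy depends on the model and the loss, but not on the instance.

**Algorithm 1** Choosing a Genome in One Pass.

**Input:** the scores. **Parameters:** a policy $\pi$.

For $k=1,\dots,n$:

1. Compute $u_k=\pi_k(Z_1,\dots,Z_{k-1})$.
2. Let $I'_k$ be the longest initial segment of $I_k$ with $a(I_k')\le\|u_k\|$.
3. In each block $i\in I'_k$, select the copy $j$ maximizing $\langle u_k,g_{ij}\rangle$. In the rest of $I_k$, select copy 1.
4. Let $Y_k$ be the total score selected in $I_k$. Obtain $Z_k$ by replacing the component of $Y_k$ along $u_k$ with a fresh $N(0,v_k)$ variable. If $u_k=0$, set $Z_k=Y_k$.

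▶ **Theorem 11.** *Consider the infinitesimal model with $n$ fixed.*

*(i) The expected loss of Algorithm 1 is within $o(\Gamma)$ of the cost of its policy. The least cost lies between $\mathrm{ALG}$ and $\mathrm{ALG}+(\kappa^2/n+o(1))\Gamma$. Apart from $n$ evaluations of the policy, the algorithm uses $O(MCT)$ operations.*

*(ii) Suppose $\mathcal L$ is convex, $T=O(M\log C)$ and $\log C=M^{o(1)}$. Then some policy of cost at most $\mathrm{ALG}+((\kappa^2+1)/n+o(1))\Gamma$ makes the algorithm stable.*

**Proof.** Condition on the earlier groups. The choices in $I_k$ depend only on the components of the labels along $u_k$. Hence $Z_k$ is exactly $N(0,v_k\mathbf I_T)$.

The component of $Y_k$ along $u_k$ has mean $(e_C/\ell)a(I'_k)$ and variance at most $v_k$. Also $0\le\|u_k\|-a(I_k')\le\ell\alpha_1$. Therefore

$$\mathbb E\|Y_k-Z_k-(e_C/\ell)u_k\|\le\ell\alpha_1+2. \tag{9}$$

The output score thus differs from $\sum_k(u_k+Z_k)$ in expected norm by at most $(1-e_C/\ell)\Gamma+n(\ell\alpha_1+2)=o(\Gamma)$.

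By dynamic programming the least cost is $W_0(0)$, where $W_n=\mathcal L$ and $W_{k-1}=\mathsf Q_{a_k}\mathsf P_{v_k}W_k$. This is the value of the schedule that moves each group's mass in $\sigma^*$ to the start of the group. By Lemma 9(i), it exceeds $\mathrm{ALG}$ by an amount between 0 and $\max_ka_k\le\kappa^2\Gamma(1/n+1/M)$. This proves (i). Part (ii) is proved in Appendix A.2. ◀

### 3.5 Block Coordinate Descent

BCD [19] sweeps cyclically over the blocks and replaces each copy by the best one given the others. We do not know whether it is stable, but (P1) alone suffices to bound it.

▶ **Theorem 12.** *Fix $k$, and stop each run of BCD after at most $k$ sweeps. Return the best result over $C^{o(M)}$ starting points chosen independently of the instance. One may add the best whole genome and, in the infinitesimal model, the per-block greedy start of [19]. The conclusions of Theorems 6 and 8 hold for this algorithm.*

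**Proof.** Let $\psi$ be the relevant potential and fix $\varepsilon>0$. Regard a fixed or greedy start as an extra sweep. A run then has at most $(k+1)M$ steps, each picking a copy in a prescribed block. With consistent tie-breaking, hiding copies other than the one picked does not change a step.

Divide the steps into $K=O(1)$ consecutive batches of at most $\eta M$ steps, and color all copies independently and uniformly from $[K]$. In the *restricted run*, batch $r$ sees only the copies already picked and those of color $r$. It aborts if it cannot make a pick.

Given the original run, with probability at least $K^{-(k+1)M}$ every picked copy has the color of the batch that first picked it. The two runs then agree.

In the restricted run, the labels of color $r$ are independent of the history before batch $r$. That history contains at most $k+1$ copies per block. Apply (P1) and a union bound over $r$, $U$ and $I$. Except with probability $K(2k+4)^MC^{-\gamma(\varepsilon/K)M}$, no set of at most $\eta M$ copies of color $r$ raises the potential of a partial selection from that history by $\varepsilon/K$ or more.

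Adding the copies of the output in the order of the batches that first picked them then shows that $\psi<\varepsilon$. So the original run reaches $\psi\ge\varepsilon$ with probability at most $e^{O(M)}C^{-\gamma(\varepsilon/K)M}$. Take a union bound over the starts, including all $C$ whole genomes. ◀

## 4 Expected Gain

We now work in the infinitesimal model. Put $\mathrm{OPT}=\mathbb E\min_{\mathbf c}\mathcal L(\boldsymbol X_{\mathbf c})$. The expected gain of [19] is $\mathbb E\mathcal L(Z)-\mathrm{OPT}$, while Algorithm 1 realizes $\mathbb E\mathcal L(Z)-\mathrm{ALG}$ up to an arbitrarily small multiple of $\Gamma$. Let $q(\beta)=\inf\{y:\mathbb P(\mathcal L(Z)\le y)\ge\beta\}$.

▶ **Theorem 13.** *For every $\varepsilon\in(0,1)$, eventually*
$$q\big(C^{-(1+\varepsilon)M}\big)-1\ \le\ \mathrm{OPT}\ \le\ q\big(e^{-(1-\varepsilon)\Gamma^2/2}\big)+1 .$$

For equal lengths, $e^{\Gamma^2/2}=C^M$. The best chimera is then about as good as the best of $C^{(1+o(1))M}$ *unrelated* genomes.

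**Proof.** It suffices to show that the minimum lies between the two quantiles with probability $1-o(1)$, since its median is within 1 of its mean. The lower bound is a union bound over selections.

For the upper bound we use Neeman's inequality [13]. Let $Y_1,\dots,Y_N$ be jointly Gaussian, each standard in $\mathbb R^T$, with cross-covariances $r_{ij}\mathbf I_T$ and all $r_{ij}\ge0$. Among sets $A$ of given Gaussian measure, a half-space maximizes $\mathbb P(Y_1,\dots,Y_N\in A)$.

The vectors $\boldsymbol X_{\mathbf c}$ satisfy these hypotheses. Take $A=\{\mathcal L>q(e^{-(1-\varepsilon)\Gamma^2/2})\}$. It has no more measure than the half-space $\{x_1\le\sqrt{1-\varepsilon}\,\Gamma\}$. Hence

$$\mathbb P(\boldsymbol X_{\mathbf c}\in A\text{ for all }\mathbf c)\le\mathbb P\big(\max_{\mathbf c}(\boldsymbol X_{\mathbf c})_1\le\sqrt{1-\varepsilon}\,\Gamma\big).$$

The last maximum has mean $(e_C/\ell)\Gamma$ and variance at most 1, so this probability tends to zero. ◀

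▶ **Proposition 14** (Few traits)**.** *If $T=o(M\log C)$, then both $\mathrm{OPT}$ and $\mathrm{ALG}$ equal $\min_{\|u\|\le\Gamma}\mathcal L(u)+o(\Gamma)$. Algorithm 1 attains this value with $n=1$.*

**Proof.** Let $u^*$ be a minimizer. The steered walk ends at a standard Gaussian vector plus a vector of norm at most $\Gamma$, and deterministic moves can make the latter equal $u^*$. So $|\mathrm{ALG}-\mathcal L(u^*)|\le\sqrt T=o(\Gamma)$.

By (6) and concentration, $\mathbb E(\max_{\mathbf c}\|\boldsymbol X_{\mathbf c}\|-\Gamma)_+\le\sqrt T+1$. This gives the lower bound on $\mathrm{OPT}$. The policy $u_1=u^*$ and Theorem 11(i) give the upper bound. ◀

With many traits the two values separate. For a function $f:\mathbb R\to\mathbb R$ and $R>0$, define

$$\mathcal O(R)=\inf\Big\{\int f\,d\mu:\ \mathrm{KL}(\mu\,\|\,N(0,1))\le R\Big\},$$
$$\mathcal V(R)=\inf\Big\{\mathbb Ef\Big(B_1+\int_0^1u_t\,dt\Big):\ \mathbb Eu_t^2\le2R\text{ for all }t\Big\}.$$

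Here $B$ is a scalar Brownian motion, and $u$ is progressively measurable with respect to $B$ and an independent seed.

▶ **Theorem 15** (Many traits)**.** *Let all $\alpha_i$ be equal and let $M\log C/T\to R\in(0,\infty)$. Let $\mathcal L(x)=T^{-1/2}\sum_{t=1}^Tf(x_t)$, where $f$ is a fixed 1-Lipschitz function that attains its infimum only on a null set, possibly empty.*

*(i) $\mathrm{OPT}/\sqrt T\to\mathcal O(R)$ and $\mathrm{ALG}/\sqrt T\to\mathcal V(R)$.*

*(ii) If $f$ is not affine, then $\mathcal V(R)>\mathcal O(R)$.*

*(iii) For every $\delta>0$, some version of Algorithm 1 eventually has expected loss at most $(\mathcal V(R)+\delta)\sqrt T$. It uses $O(MCT)$ operations in total, counting an evaluation of a fixed function of finitely many variables as one operation. It is stable if $\log C=M^{o(1)}$.*

The proof is in Appendix A.3. The threshold-linear loss of [19], with independent scores and equal weights, prevalences and explained variances, has this form with $f$ a rescaled Gaussian tail function. For it, stable algorithms and BCD with boundedly many sweeps leave an average failure probability that exceeds the optimal one by a positive constant, at every $R$.

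▶ **Example 16.** For the equal-weight stabilizing loss take $\mathcal L(x)=\|x\|$, with equal lengths and $M\log C/T\to R\in(0,\infty)$. Then $\mathrm{OPT}^2/T\to s$ and $\mathrm{ALG}^2/T\to w^2/(8R)$, where $s,w\in(0,1)$ solve

$$s-1-\log s=2R,\qquad -w-\log(1-w)=4R$$

(Appendix A.4). For large $R$ these limits behave like $e^{-2R-1}$ and $1/(8R)$, respectively.

## 5 Discussion

With many blocks and many independent donors, stable joint optimization has no first-order advantage over sequential commitment. For losses with bounded influences this holds after allowing small batches and $C^\varepsilon$ times more donors. A lower bound for such online algorithms therefore transfers to all stable ones, whatever the objective. In the infinitesimal model the comparison is exact to first order, and it gives a concrete rule: process the longest chromosomes first, and periodically revise the trait weights in light of the copies already chosen.

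The results are asymptotic, and the error terms decay slowly in $C$. They do not predict the numbers at $M=16$ and $C\le10$. The simulations in [19] use few traits relative to $M\log C$, and our gap theorem does not conflict with them.

The lower bounds cover stable algorithms and BCD with boundedly many sweeps, not all polynomial-time algorithms. Optimal policies need not be efficiently computable for an arbitrary loss, and we have shown that they can be made stable only in the convex and separable cases above. Bounded $C$, BCD run to convergence, and donors with general kinship are not covered.

## A Proof Details

### A.1 Proof of Lemma 7

Generate $y$ one coordinate at a time from the product measure conditioned on $\mathcal B$. Given the earlier coordinates, let $h$ be the density of $y_i$ with respect to the $i$-th factor $\mu$, and put $E_i=\int h\log h\,d\mu$. The chain rule for relative entropy gives $\sum_i\mathbb EE_i=\log(1/q)$.

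Let $\bar h=\min\{h,\sqrt N\}$ and $z=\int\bar h\,d\mu\in(0,1]$. Keep each sample $x$ of coordinate $i$ independently with probability $\bar h(x)/\sqrt N$. The first kept sample has sub-probability density

$$\frac{1-(1-z/\sqrt N)^N}{z}\,\bar h\ \ge\ (1-e^{-\sqrt N})\,\bar h .$$

A maximal coupling therefore makes it equal to $y_i$ with probability at least $(1-e^{-\sqrt N})z$. Since $h\log h\ge-1$,

$$1-z\le\int_{h>\sqrt N}h\,d\mu\le\frac{E_i+1}{\log\sqrt N}.$$

Sum the failure probabilities over $i$. Given the entire past, the samples of each coordinate remain independent with law $\mu$, as required. ◀

### A.2 Stability of Algorithm 1

Call a policy *regular* if there are constants $B,b>0$ such that, for every seed and every $k$,

$$\|\pi_k(z)-\pi_k(z')\|/\Gamma\le B(\|z-z'\|/\Gamma)^b\quad\text{whenever }\|z-z'\|\le\Gamma.$$

▶ **Lemma 17.** *If $n$ is fixed, $T=O(M\log C)$ and $\log C=M^{o(1)}$, then Algorithm 1 with a regular policy is stable.*

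**Proof.** Compare the runs on $\omega$ and $\omega'$. Call a random quantity *small* if, for some constant $c>0$, it is at most $M^{-c}$ with probability $1-o(1)$. We show by induction on $k$ that $\|u_k-u'_k\|/\Gamma$ is small, and that the fraction of choices that change in $I_k$ is small. For $k=1$ we have $u_1=u_1'$.

First, two unit directions at distance $d$ select different copies of a block with probability $O(\ell\sqrt d)$. Indeed, the largest difference between the two scores of a copy has mean at most $2\ell d$. The gap between the two best scores is at most $x$ with probability $O(\ell x)$, because given the second best score $y$, the best has density at most $|y|+1$. Take $x=\sqrt d$ and use Markov's inequality.

The vectors $u_k,u_k'$ are independent of the labels in $I_k$. Their segments $I'_k$ differ in $O(1+M\|u_k-u'_k\|/\Gamma)$ blocks. They share $O(M\|u_k\|/\Gamma)$ blocks, and if they share any, the two directions are at distance at most $2\|u_k-u_k'\|/\|u_k\|$. Counting the redrawn block as changed, the conditional expected fraction of changed choices is

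$$O\big(\ell\sqrt{\|u_k-u'_k\|/\Gamma}+1/M\big).$$

Since $\ell=M^{o(1)}$, the fraction of changed choices is small.

Next, apply (6) to the norm, followed by concentration and a union bound over the $2^M$ sets of blocks. With probability $1-o(1)$, all partial selections $D$ in either instance satisfy

$$\|\boldsymbol X_D\|\le a(S(D))+\sqrt{v(S(D))}\,(\sqrt T+2\sqrt M)=O\big(\Gamma\sqrt{|D|/M}\big).$$

So $\|Y_k-Y_k'\|/\Gamma$ is small. By (9), so is $\|Z_k-Z'_k\|/\Gamma$, and regularity completes the induction. The total fraction of changed choices tends to zero in probability, hence in mean. ◀

**Proof of Theorem 11(ii).** Both operators preserve convexity, so every $W_k$ is convex. At the state $x=\sum_{j<k}(u_j+Z_j)$, choose the $u$ with $\|u\|\le a_k$ that minimizes

$$\mathsf P_{v_k}W_k(x+u)+\|u\|^2/(n\Gamma).$$

The penalty adds at most $\sum_ka_k^2/(n\Gamma)\le\Gamma/n$ to the cost. The objective is strongly convex in $u$ and 1-Lipschitz in $x$. Comparing the minimizers $u,u'$ at $x,x'$ gives $\|u-u'\|^2\le n\Gamma\|x-x'\|$. Composing these bounds over the $n$ stages shows that the policy is regular, and Lemma 17 applies. ◀

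### A.3 Proof of Theorem 15

*The optimum.* Let $\xi\sim N(0,1)$. The Cramér rate function of $f(\xi)$ is continuous and strictly decreasing on $(\inf f,\mathbb Ef(\xi)]$. By the null-set assumption, it tends to infinity at the left end. It equals $R$ at $\mathcal O(R)$, and the infimum defining $\mathcal O(R)$ is attained by a density proportional to $e^{-\beta f}$ relative to $N(0,1)$, for some $\beta\in(0,\infty)$.

Cramér's theorem and Theorem 13 give $\mathrm{OPT}/\sqrt T\to\mathcal O(R)$. We also record the identity

$$\beta\mathcal O(R)+R=-\log\mathbb Ee^{-\beta f(\xi)}. \tag{10}$$

*Lower bound on $\mathrm{ALG}$.* Take an optimal $n$-stage policy. Realize the $Z_k$ as Brownian increments, and spread $u_k$ evenly over the $k$-th time interval, of length $v_k$. A uniformly random coordinate gives a scalar control, with the other coordinates serving as the seed. It satisfies

$$\mathbb Eu_t^2\le\frac{a_k^2}{v_k^2T}=\frac{2M\log C}{T}\to2R.$$

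Shrinking it by a factor $1-o(1)$ makes it admissible. Hence $W_0(0)/\sqrt T\ge\mathcal V(R)-o(1)$. Apply Theorem 11(i) and let $n\to\infty$.

*Upper bound on $\mathrm{ALG}$, and (iii).* Take a nearly optimal scalar control. Average it over intervals of length $1/n_0$ and delay it by one interval. This preserves the constraint and costs at most $\sqrt{2R}/n_0$. Shrink it slightly. Then approximate each of its $n_0$ values in $L^2$ by a bounded Lipschitz function of the seed and of the earlier Brownian increments on a finer grid, of mesh $1/n$.

This yields bounded Lipschitz rules for $n$ scalar moves. Each move has second moment strictly below $2R/n^2$, and the value is at most $\mathcal V(R)+\delta/2$.

Apply these rules to each trait, with independent seeds and with increments $(nv_j)^{-1/2}Z_j$. Project the resulting vector onto the ball of radius $a_k$. Since $a_k^2/T\to2R/n^2$ and $v_k\to1/n$, the law of large numbers shows that the projection is inactive with probability $1-o(1)$. The cost is therefore at most $(\mathcal V(R)+\delta/2+o(1))\sqrt T$.

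This policy is regular and takes $O(T)$ operations per stage. Theorem 11(i) and Lemma 17 complete the proofs of (i) and (iii).

*The gap.* We use the Föllmer drift; see [12]. Put

$$w(t,x)=-\log\mathbb Ee^{-\beta f(x+\sqrt{1-t}\,\xi)}.$$

Then $|w_x|\le\beta$ and $w_t+\frac12w_{xx}=\frac12w_x^2$. Also $w_{xx}$ is bounded on $[0,t_1]\times\mathbb R$ for each $t_1<1$. For an admissible control let $X_t=B_t+\int_0^tu_s\,ds$. Itô's formula and (10) give

$$\beta\big(\mathbb Ef(X_1)-\mathcal O(R)\big)=\tfrac12\int_0^1\mathbb E\big(u_t+w_x(t,X_t)\big)^2dt+\tfrac12\int_0^1(2R-\mathbb Eu_t^2)\,dt .$$

Both integrands are nonnegative, so $\mathcal V(R)\ge\mathcal O(R)$. If equality holds, both integrals tend to zero along a minimizing sequence.

Let $dX^*_t=u^*_t\,dt+dB_t$ with $X^*_0=0$ and $u_t^*=-w_x(t,X^*_t)$. By Grönwall's inequality, the vanishing of the first integral forces $u\to u^*$ in $L^2$ on $[0,1/2]$. The second then forces $\mathbb E(u_t^*)^2=2R$ for almost every $t\le1/2$.

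But $du^*_t=-w_{xx}(t,X_t^*)\,dB_t$, so a constant second moment requires $w_{xx}(t,X^*_t)=0$ almost surely for almost every such $t$. For $t>0$ the law of $X_t^*$ has full support. Hence $w(t,\cdot)$ is affine for some $t$. Gaussian convolution is injective on functions of at most exponential growth, so $f$ is affine. ◀

### A.4 The Stabilizing Loss

For $0<s<1$, we have $\mathbb P(\|Z\|^2\le sT)=e^{-T(s-1-\log s)/2+o(T)}$. Theorem 13 then gives the limit of $\mathrm{OPT}$ in Example 16.

Every $W_k$ is convex and rotation invariant, so an optimal policy moves as far as possible toward the origin. By the law of large numbers, the squared norm after stage $k$, divided by $T$, converges to $y_k$, where $y_0=0$ and

$$y_k=\big(\sqrt{y_{k-1}}-\sqrt{2R}/n\big)_+^2+1/n=y_{k-1}+\big(1-\sqrt{8Ry_{k-1}}\big)/n+O(n^{-2}).$$

As $n\to\infty$, this scheme converges to the solution of $y'=1-\sqrt{8Ry}$ with $y(0)=0$. The solution is unique because the right side decreases in $y$. Substituting $w=\sqrt{8Ry}$ and integrating gives $-w-\log(1-w)=4Rt$. Set $t=1$ and apply Theorem 11(i). ◀
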